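# Sharp Rates and Asymptotic Normality for Generalized Maximum Score Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a direction in $\mathbb R^d$ from sign restrictions that involve $J$ indexes and an $s$-Hölder regression function, $s>1$. Chen, Gao and Wen (2025) obtain the rate $n^{-s/(2s+1)}$ for their ReLU-based maximum score (RMS) estimator when $J=1$ and $s>d$, and state the same rate for every $J$. We show that the optimal rate is $n^{-s/(2s+J)}$. A linearized maximum score estimator attains it for every $s>1$ if the covariate density is smooth. If the density is only bounded above and below, the estimator attains it when $s\ge J(d-1)/2$, and no estimator does otherwise. Undersmoothing gives uniformly valid normal inference. We also derive the limit law of the RMS estimator. For $J\ge2$ its population Hessian vanishes, and the curvature behind its normal limit comes from the first-stage noise.

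## 1 Introduction

The maximum score estimator of Manski (1975, 1985) was designed for the binary choice model
$$y_i=\mathbb 1\{X_i'\theta_0\ge\epsilon_i\},\qquad \operatorname{med}(\epsilon_i\mid X_i)=0,\qquad\theta_0\in\mathbb S^{d-1}.\tag{1}$$
It uses only the fact that $h_0(x):=\mathbb E[Y_i\mid X_i=x]$, with $Y_i:=2y_i-1$, has the sign of $x'\theta_0$. Gao and Li (2024) extend this restriction to $J$ indexes. For $x=(x_1,\dots,x_J)\in\mathbb R^{d\times J}$, their *multi-index single-crossing* (MISC) condition is
$$x_j'\theta_0>0\ \ \forall j\ \Rightarrow\ h_0(x)\ge0,\qquad\qquad x_j'\theta_0<0\ \ \forall j\ \Rightarrow\ h_0(x)\le0.\tag{2}$$
It arises in panel multinomial choice, network formation and choice with limited awareness.

Chen, Gao and Wen (2025, henceforth CGW) encode (2) with rectified linear units $[t]_+:=\max(t,0)$:
$$u_\theta(x):=\min_j[-x_j'\theta]_+,\qquad v_\theta(x):=\min_j[x_j'\theta]_+,\qquad g_{\theta,h}:=[h-u_\theta]_++[-h-v_\theta]_+ .$$
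Their RMS estimator maximizes the sample mean of $g_{\theta,\hat h}(X_i)$, where $\hat h$ estimates $h_0$ nonparametrically. For $J=1$ and Hölder smoothness $s>d$, their Theorems 2 and 3 give the rate $n^{-s/(2s+1)}$ and asymptotic normality. Their Theorem 4 and Remark 2 state that the rate does not depend on $J$.

Our starting point is that (2) forces a continuous $h_0$ to vanish on $\mathcal M_0:=\mathcal M_{\theta_0}$, where
$$\mathcal M_\theta:=\{x:\ x_j'\theta=0\text{ for all }j\}.$$
This subspace has codimension $J$ and dimension $m:=J(d-1)$. For $J\ge2$, nothing forces $h_0$ to vanish on the individual hyperplanes $\{x_j'\theta_0=0\}$ that drive the analysis of CGW. We find that the codimension determines the optimal rate, while the dimension determines the smoothness needed to reach it.

Section 2 states the result for binary choice. With only upper and lower bounds on the covariate density, as in CGW, the requirement $s>d$ can be lowered to $s\ge(d-1)/2$, and no further.

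Section 3 treats every $J$. We propose a *linearized maximum score* (LMS) estimator, which chooses $\theta$ so that weighted integrals of a first-stage estimator over $\mathcal M_\theta$ are close to zero. It converges at the rate $n^{-s/(2s+J)}$, which we prove is minimax optimal. With a smooth density, no relation between $s$, $d$ and $J$ is needed. Without one, $s\ge m/2$ is necessary and sufficient.

Section 4 returns to the RMS estimator. In regular designs its population criterion falls off as $\|\theta-\theta_0\|^{J+1}$, so the Hessian is zero for $J\ge2$. We show that the estimator is nevertheless asymptotically normal, with an explicit variance, and can attain the optimal rate. This corrects Theorem 4 of CGW.

For $J=1$, Kim and Pollard (1990) derive the cube-root asymptotics of maximum score. Horowitz (1992, 1993) obtains the rate $n^{-s/(2s+1)}$, its optimality and asymptotic normality under smoothness of the covariate distribution, and we claim nothing new in that case. Chen and Zhang (2015) recast the single-index sign restriction as a local moment condition, an idea that the LMS estimator extends. Gao and Xu (2022) study a two-stage maximum score estimator. For $J=1$ and a known uniform density they report the rate $n^{-s/(2s+1)}$ when $d<s+2$, and they also give convergence rates for multi-index models. Liu, Liu, Sasaki and Wan (2026) reach the rate $n^{-1/2}$ for $J=1$ under further distributional restrictions.

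Our work is also related to Chen and Gao (2026), who show that the minimax rate for an integral of $h_0$ over a submanifold depends on its codimension. The condition $s>m/2$ appears there as a sufficient condition for debiased estimators of nonlinear integrals. On the technical side, our second lower bound perturbs the density and the regression function with common random signs, following Robins et al. (2009) and Kennedy et al. (2024). Normal limits for nonlinear integrals of nonparametric noise, and Poissonization as a tool for them, appear in Mason and Polonik (2009) and Lee, Song and Whang (2013). We also use the convexity argument of Pollard (1991).

Section 5 concludes, and all proofs are in the appendix.

## 2 Special Case: Binary Choice Model

We state the assumptions in notation that serves for every $J$. Let $d\ge2$, $D:=dJ$ and $\mathcal X:=[-1,1]^{d\times J}$. We write $\|\cdot\|$ for the Euclidean norm and $A^-$ for the Moore–Penrose inverse. The vector of indexes is $x'\theta\in\mathbb R^J$, so $\|x'\theta\|$ is the distance from $x$ to $\mathcal M_\theta$. The norm $\|\cdot\|_s$ is the Hölder norm on $\mathcal X$, based on derivatives up to order $\lceil s\rceil-1$. Integrals over $m$-dimensional sets are taken with respect to the Hausdorff measure $\mathcal H^m$.

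**Assumption 1.** For some $s>1$, $M<\infty$ and $\theta_0\in\mathbb S^{d-1}$:

(a) $(Y_i,X_i)_{i=1}^n$ is i.i.d., $|Y_i|\le1$, and $\sigma_0^2(x):=\operatorname{Var}(Y_i\mid X_i=x)\ge1/M$.

(b) $X_i$ has support $\mathcal X$ and a density $p$ with $1/M\le p\le M$.

(c) $\|h_0\|_s\le M$.

(d) $h_0\ge v_{\theta_0}/M$ where $v_{\theta_0}>0$, and $h_0\le-u_{\theta_0}/M$ where $u_{\theta_0}>0$.

Let $\mathcal P$ be the class of such distributions, and let $\mathcal P^*$ be the subclass with $\|p\|_{s-1}\le M$.

Part (d) is a quantitative form of (2). In model (1), it holds when the conditional density of $\epsilon_i$ is bounded away from zero on compact sets. Any support that contains a neighborhood of the origin can be reduced to a cube by discarding observations and rescaling. Thus (a), (b) and (d) follow from Assumption 1 of CGW.

**Theorem 1 (Sharp Smoothness Requirement).** *Consider the distributions from model (1) that satisfy Assumption 1, with $M$ large enough.*

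*(a) If $s\ge(d-1)/2$, the series LMS estimator of Section 3 attains the rate $n^{-s/(2s+1)}$ uniformly. If $s>(d-1)/2$, it is asymptotically normal under slight undersmoothing.*

*(b) If $s<(d-1)/2$, the worst-case rate of every estimator is slower by a power of $n$.*

For example, with $d=5$ covariates, two derivatives suffice for the rate $n^{-2/5}$. Theorem 1 is the case $J=1$ of Theorems 2 and 3 below.

## 3 General Framework: Optimal Estimation under MISC

### 3.1 Setup and Main Results

Let $o_1,\dots,o_L$ be a $1/16$-net of the sphere of radius $1/2$ in $\mathbb R^d$. Let $\varphi\ge0$ be a smooth function that equals one on the ball of radius $1/8$ and vanishes outside the ball of radius $3/16$. Define
$$w_l(x):=\prod_{j=1}^J\varphi(x_j-o_l),\qquad w:=(w_1,\dots,w_L)',\qquad\Psi(\theta;H):=\int_{\mathcal M_\theta}H\,w .$$
Then $\Psi(\theta_0;\omega h_0)=0$ for every weight $\omega\ge0$. The first stage therefore needs to estimate only some multiple $\omega h_0$ of $h_0$, and $\omega$ may be unknown or random.

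For the series first stage, partition $\mathcal X$ into cubes $C_k$ with side $b_n$ and centers $x^k$, where $2/b_n$ is an odd integer. Let $B$ be the vector of tensor-product Legendre polynomials of degree less than $s$ in each coordinate. They are normalized to be orthonormal on $\mathbb I:=[-\frac12,\frac12]^D$, with first entry $1$. Put $B_k(x):=B((x-x^k)/b_n)$ and
$$\Gamma_k:=\frac1{nb_n^D}\sum_{X_i\in C_k}B_k(X_i)B_k(X_i)',\qquad\hat h_k(x):=B_k(x)'\,\Gamma_k^-\,\frac1{nb_n^D}\sum_{X_i\in C_k}B_k(X_i)Y_i.\tag{3}$$

**Assumption 2 (First Stage).** $b_n=O(n^{-1/(2s+J)})$, $nb_n^{J+2}/(\log n)^2\to\infty$, and one of the following holds.

(a) *Kernel.* The class of distributions is $\mathcal P^*$, and
$$\hat H(x):=\frac1{nb_n^D}\sum_iK\Big(\frac{X_i-x}{b_n}\Big)Y_i,\qquad\omega:=p.$$
Here $K$ is smooth and compactly supported, integrates to one, and has zero moments of orders $1,\dots,\lceil s\rceil-1$.

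(b) *Series.* The class of distributions is $\mathcal P$, $\liminf nb_n^D>0$, and
$$\hat H:=\sum_k\lambda_k\chi_k\hat h_k,\qquad\omega:=\sum_k\lambda_k\chi_k,\qquad\lambda_k:=\min\{1,\lambda_{\min}(\Gamma_k)\}.$$
Here $\chi_k(x):=\chi((x-x^k)/b_n)$ for a smooth, compactly supported $\chi\ge0$ that equals one on $[-1,1]^D$.

The factors $\lambda_k$ discount poorly conditioned cells. They allow the expected number of observations per cell to stay bounded, so the fits $\hat h_k$ need not be consistent.

In both cases $\hat H=\sum_iW_iY_i$, where the functions $W_i$ depend only on the covariates. Let $\psi_i(\theta):=\Psi(\theta;W_i)$. The LMS estimator is
$$\hat\theta\in\arg\min_{\theta\in\mathbb S^{d-1}}\|\hat\Psi(\theta)\|,\qquad\hat\Psi(\theta):=\Psi(\theta;\hat H)=\sum_i\psi_i(\theta)Y_i.$$
Since $\hat\Psi$ is even, we choose the sign of $\hat\theta$ so that the odd function
$$S_n(\theta):=\frac1n\sum_iY_i\,(v_\theta-u_\theta)(X_i)$$
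is nonnegative at $\hat\theta$. Regard $\psi_i$ as homogeneous of degree zero on $\mathbb R^d\setminus\{0\}$, and set
$$\hat G:=-\nabla\hat\Psi(\hat\theta),\qquad\hat\Sigma:=\hat G^-\Big(\sum_i\psi_i(\hat\theta)\psi_i(\hat\theta)'Y_i^2\Big)(\hat G^-)',\qquad r_n:=(nb_n^J)^{-1/2}.$$
Let the columns of $E$ be an orthonormal basis of $\theta_0^\perp$.

**Theorem 2 (Convergence Rate and Asymptotic Normality).** *Under Assumptions 1 and 2, the following hold uniformly over the class of distributions.*

*(a) $\|\hat\theta-\theta_0\|=O_p(r_n)$. In particular, $b_n\asymp n^{-1/(2s+J)}$ gives*
$$\|\hat\theta-\theta_0\|=O_p\big(n^{-s/(2s+J)}\big)$$
*on $\mathcal P^*$ for every $s>1$, and on $\mathcal P$ when also $s\ge m/2$.*

*(b) If $b_n=o(n^{-1/(2s+J)})$, then*
$$(E'\hat\Sigma E)^{-1/2}E'(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I_{d-1}).$$
*With probability approaching one, the eigenvalues of $E'\hat\Sigma E/r_n^2$ lie between two positive constants.*

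Undersmoothing is always possible on $\mathcal P^*$, and it is possible on $\mathcal P$ when $s>m/2$. The proof also shows that $e'\hat\theta\pm1.96\,(e'\hat\Sigma e)^{1/2}$ is an asymptotic 95% interval for $e'\theta_0$ whenever $e$ is not parallel to $\theta_0$.

**Theorem 3 (Minimax Lower Bounds).** *Let $M$ be large enough, depending on $(s,d,J)$. There is $c>0$ such that the following hold, with infima over all estimators.*

*(a) Even if $p$ is known to be uniform,*
$$\liminf_n\ \inf_{\check\theta}\ \sup_{P\in\mathcal P^*}P\big(\|\check\theta-\theta_0\|\ge c\,n^{-s/(2s+J)}\big)\ge\tfrac14.$$

*(b) If $s<m/2$,*
$$\liminf_n\ \inf_{\check\theta}\ \sup_{P\in\mathcal P}P\big(\|\check\theta-\theta_0\|\ge n^{c-s/(2s+J)}\big)\ge\tfrac14.$$

Hence both the rate and the smoothness requirement in Theorem 2(a) are sharp. For $J\ge2$, no estimator attains $n^{-s/(2s+1)}$ uniformly.

### 3.2 Outline of the LMS Asymptotic Theory

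With $\varepsilon_i:=Y_i-h_0(X_i)$, decompose
$$\hat\Psi(\theta)=\underbrace{\sum_i\psi_i(\theta)\varepsilon_i}_{T_1(\theta)}+\underbrace{\sum_i\psi_i(\theta)h_0(X_i)-\Psi(\theta;\omega h_0)}_{T_2(\theta)}+\underbrace{\Psi(\theta;\omega h_0)}_{T_3(\theta)}.$$
Define the index slopes and the Jacobian by
$$a_j(x):=\theta_0'\nabla_{x_j}h_0(x),\qquad\gamma(x):=\sum_ja_j(x)\,x_j,\qquad G:=\int_{\mathcal M_0}\omega\,w\,\gamma'.$$
The next three lemmas hold uniformly under Assumptions 1 and 2.

**Lemma 1.** *$T_1(\theta_0)=O_p(r_n)$, and $\sup_{\theta\in\mathbb S^{d-1}}\|\nabla^\nu T_1(\theta)\|=O_p(r_nb_n^{-\nu}\log n)$ for $\nu=1,2$.*

**Lemma 2.** *Uniformly in $\theta\in\mathbb S^{d-1}$, $T_2(\theta)=O_p(b_n^s)+o_p(r_n+\|\theta-\theta_0\|)$. Moreover, $\sum_i\psi_i(\theta_0)\gamma(X_i)'=G+o_p(1)$.*

Because $\hat\Psi$ is linear in the first stage, there is no remainder that is quadratic in the first-stage error. Such a remainder is the origin of the condition $s>d$ in CGW.

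**Lemma 3.** *$G$ is bounded and $G\theta_0=0$. For fixed $R$, $T_3(\theta)=-G(\theta-\theta_0)+o(r_n)$ uniformly over $\|\theta-\theta_0\|\le Rr_n$. For some $c>0$, with probability approaching one,*
$$\|T_3(\theta)\|\ge c\|\theta-\theta_0\|\ \text{ whenever }\theta'\theta_0\ge0,\qquad\|Ge\|\ge c\|e\|\ \text{ whenever }e\perp\theta_0.$$

## 4 RMS Asymptotic Theory under MISC

### 4.1 Setup and Main Results

We now fix one distribution, in which every index has a nonzero effect.

**Assumption 3.** $|h_0(x)|\ge\|x'\theta_0\|/M$ whenever the $J$ indexes have the same strict sign. The density $p$ is Lipschitz and $\sigma_0^2$ is continuous.

**Example 1 (Binary Choice with Awareness).** The two-index simulation design of CGW has uniform covariates and $h_0(x)=F(x_1'\theta_0)F(x_2'\theta_0)-\frac14$, with $F$ logistic. Both index derivatives are bounded away from zero on the support. After rescaling, Assumptions 1 and 3 hold for every $s>1$.

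**Proposition 1.** *Under Assumptions 1 and 3, $Q(\theta):=\mathbb E\,g_{\theta,h_0}(X_i)$ satisfies*
$$Q(\theta_0)-Q(\theta)\asymp\|\theta-\theta_0\|^{J+1}\qquad\text{on }\mathbb S^{d-1}.$$

For $J\ge2$, the Hessian that Lemma 5(b) of CGW asserts to have rank $d-1$ is therefore zero.

Let $\hat h:=\sum_k\mathbb 1_{C_k}\hat h_k$ be the ordinary series estimator from (3), and let
$$\tilde\theta\in\arg\max_{\theta\in\mathbb S^{d-1}}\int g_{\theta,\hat h}\,d\mu .$$
We consider two choices of $\mu$, each with an associated density $q$.

(i) $J\le2$, $\mu$ is the empirical measure $\mathbb P_n$ of the same sample, and $q:=p$. This is the RMS estimator of CGW.

(ii) $J$ is arbitrary, $\mu$ is Lebesgue measure on $\mathcal X$, and $q:=1$.

Write $t^{\langle J\rangle}:=|t|^J\operatorname{sgn}t$ and $\varsigma^2:=\sigma_0^2/p$. Define
$$\kappa:=\frac{q}{J!\,(1+\sum_ja_j)\prod_ja_j},\qquad V:=\int_{\mathcal M_0\cap\mathcal X}\kappa\,\varsigma^{J-1}\gamma\gamma',\qquad\Omega:=\int_{\mathcal M_0\cap\mathcal X}\kappa^2\varsigma^{2J}\gamma\gamma'.$$
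The basis enters through two constants. For a standard normal vector $Z$ and $u\in\mathbb I$, let
$$\Phi_1(u):=\mathbb E|B(u)'Z|^{J-1},\qquad\Phi_2(u):=\int_{(u+\mathcal M_0)\cap\mathbb I}\mathbb E\big[(B(u)'Z)^{\langle J\rangle}(B(\tilde u)'Z)^{\langle J\rangle}\big]\,d\mathcal H^m(\tilde u).$$
Extend both functions periodically. Let $\bar\Phi_1,\bar\Phi_2$ be their means under the Haar probability measure on the closure of $\mathcal M_0$ in $\mathbb R^D/\mathbb Z^D$.

**Theorem 4 (RMS Asymptotics).** *Suppose Assumptions 1 and 3 hold with $s>m+1$. Let $b_n=O(n^{-1/(2s+J)})$ and $nb_n^{D+m+2}\ge n^c$ for some $c>0$. In cases (i) and (ii), $\|\tilde\theta-\theta_0\|=O_p(r_n)$, so the rate $n^{-s/(2s+J)}$ is attainable. If $b_n=o(n^{-1/(2s+J)})$, then*
$$\sqrt{nb_n^J}\,(\tilde\theta-\theta_0)\xrightarrow{d}\mathcal N\Big(0,\ \frac{\bar\Phi_2}{(J\bar\Phi_1)^2}\,V^-\Omega V^-\Big),$$
*and the limiting variance has rank $d-1$.*

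For $J=1$, the condition $s>m+1$ reads $s>d$, and $V$ and $\Omega$ have the form found by CGW. For $J=2$, take $s>m+\frac32$ and the one-dimensional tuning $b_n\asymp n^{-1/(2s+1)}$. The RMS error then has exact order $n^{-(2s-1)/(4s+2)}$, which is larger than $n^{-s/(2s+1)}$. This applies to Example 1.

### 4.2 Outline of the RMS Asymptotic Theory

Maximizing the RMS criterion is equivalent to minimizing the integral of
$$\ell_{\theta,h}:=|h|-g_{\theta,h}=\min([h]_+,u_\theta)+\min([-h]_+,v_\theta).$$

**Lemma 4.** *Let Assumptions 1 and 3 hold, $\|h-h_0\|_\infty\le\epsilon$ and $\delta:=\|\theta-\theta_0\|$. For constants $c,C>0$:*

*(a) $\ell_{\theta,h}(x)\le C(\epsilon+\delta)\,\mathbb 1\{\|x'\theta_0\|\le C(\epsilon+\delta)\}$.*

*(b) $\ell_{\theta,h}\ge c\delta-\epsilon$ on a set $A_\theta\subset\mathcal X$ that does not depend on $h$ and has volume at least $c\delta^J$.*

Part (a) explains why we integrate the criterion when $J\ge3$. Even with $h_0$ known, the empirical criterion is constant on any ball of radius $o(n^{-1/J})$ around $\theta_0$, with probability approaching one.

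The pointwise first-stage noise has size $\sigma_n:=(nb_n^D)^{-1/2}$, which is much larger than $r_n=\sigma_nb_n^{m/2}$. Put $\bar\sigma_n:=\sigma_n\log n$. For $\beta\perp\theta_0$, put $\theta(\beta):=(1-\|\beta\|^2)^{1/2}\theta_0+\beta$. The remaining lemmas assume the conditions of Theorem 4, and $R$ is any fixed number.

**Lemma 5.** *If $J\le2$, then uniformly over $\|\theta-\theta_0\|\le R\bar\sigma_n$,*
$$(\mathbb P_n-P)(g_{\theta,\hat h}-g_{\theta_0,\hat h})=o_p\big(\sigma_n^{J-1}r_n(r_n+\|\theta-\theta_0\|)\big).$$

**Lemma 6.** *Let $\Lambda(\beta):=\frac1{J+1}\int_{\mathcal M_0\cap\mathcal X}\kappa\,|\hat h-\gamma'\beta|^{J+1}$. Uniformly over $\|\beta\|\le R\bar\sigma_n$,*
$$\int_{\mathcal X}(g_{\theta(\beta),\hat h}-g_{\theta_0,\hat h})\,q\,dx=\Lambda(0)-\Lambda(\beta)+o_p(\sigma_n^{J-1}r_n\|\beta\|).$$

Locally, then, RMS is an $L^{J+1}$ regression of the first-stage error on $\gamma$ over $\mathcal M_0$. Noise of size $\sigma_n$ gives this regression a Hessian of size $\sigma_n^{J-1}$.

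**Lemma 7.** *Uniformly over bounded sets of $\alpha\perp\theta_0$,*
$$\frac{\Lambda(r_n\alpha)-\Lambda(0)}{\sigma_n^{J-1}r_n^2}=-\alpha'U_n+\tfrac12J\bar\Phi_1\,\alpha'V\alpha+o_p(1),$$
*where $U_n=O_p(1)$. If $b_n=o(n^{-1/(2s+J)})$, then $U_n\xrightarrow{d}\mathcal N(0,\bar\Phi_2\Omega)$. The constants $\bar\Phi_1,\bar\Phi_2$ are positive, and $V$ and $\Omega$ have null space $\mathbb R\theta_0$.*

## 5 Conclusion

Under MISC restrictions, the number of indexes acts as the nonparametric dimension of the problem. The LMS estimator attains the resulting optimal rate. When the density is only bounded above and below, it does so under the weakest possible relation between $s$, $d$ and $J$. The RMS criterion attains the same rate under more smoothness, through a mechanism that its population Hessian does not capture.

Our results take $s$ as known and concern conditional means of bounded outcomes. We have not determined the exact minimax exponent on $\mathcal P$ for $s<m/2$, or the limit law of the empirical RMS estimator for $J\ge3$.

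## Appendix A: Main Proofs

### A.1 Preliminaries

We drop the subscript $n$ from $b_n,r_n,\sigma_n,\bar\sigma_n$. The constants $c,C>0$ may change from line to line. In A.2–A.5 they do not depend on the distribution, and we argue along an arbitrary sequence of distributions in the class, which gives uniformity. Assumption 2 implies $b^s=O(r)$ and $r\log n=o(b)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. In the *Poisson model*, the sample size is an independent Poisson variable with mean $n$, and all normalizations keep $n$. Disjoint cells then contain independent data. The sample size equals $n$ with probability at least $c/\sqrt n$. Hence an event that holds w.o.p. in the Poisson model also holds w.o.p. in the original model.

We use two geometric facts. First, $\{x\in\mathcal X:\|x'\theta\|\le\epsilon\}$ has volume at most $C\epsilon^J$. Second, if $x\in\mathcal X$ and $\|y-x\|\le\epsilon$, the *shrunk point* $y/(1+\epsilon)$ lies in $\mathcal X$, is within $C\epsilon$ of $x$, and has the same index signs as $y$.

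By continuity and Assumption 1(d), $h_0=0$ on $\mathcal M_0\cap\mathcal X$. Shrinking the projection of $x$ onto $\mathcal M_0$ therefore gives
$$|h_0(x)|\le C\|x'\theta_0\|,\qquad x\in\mathcal X.\tag{4}$$

### A.2 Proof of Lemma 1

Each $W_i$ vanishes outside a ball of radius $Cb$ around $X_i$. Its derivatives of order $\nu\le3$ are bounded by $Cb^{-\nu}/(nb^D)$. In the series case this holds because $\lambda_k\Gamma_k^-$ has operator norm at most one.

Near any unit vector $\bar\theta$, write $\psi_i(\theta)=\int_{\mathcal M_{\bar\theta}}(W_iw)(O_\theta x)$, where $O_\theta$ is a smooth family of rotations taking $\bar\theta$ to $\theta/\|\theta\|$. The integrand is supported on a set of measure at most $Cb^m$, and $b^m/(nb^D)=r^2$. Thus, on the sphere,
$$\|\nabla^\nu\psi_i(\theta)\|\le Cr^2b^{-\nu}\,\mathbb 1\{\|X_i'\theta\|\le Cb\},\qquad\nu\le3.\tag{5}$$
For any fixed $C_1$, Bernstein's inequality on a $b$-net of the sphere gives, w.o.p.,
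$$\sup_\theta\#\{i:\|X_i'\theta\|\le C_1b\}\le Cnb^J=Cr^{-2}.\tag{6}$$

Condition on covariates satisfying (6). Then $\sum_i\|\nabla^\nu\psi_i(\theta)\|^2\le Cr^2b^{-2\nu}$, and the case $\nu=0$ gives the first claim. Hoeffding's inequality gives the second claim on an $n^{-1}$-net. By (5) and (6), passing from the net to the sphere costs at most $Cb^{-\nu-1}/n\le Crb^{-\nu}$. ∎

### A.3 Proof of Lemma 2

*Series.* Let $t_k$ be the Taylor polynomial of $h_0$ of degree $\lceil s\rceil-1$ at $x^k$. Least squares reproduces it, so
$$\sum_{X_i\in C_k}W_i\,t_k(X_i)=\lambda_k\chi_kt_k.$$
Both sides vanish if $\Gamma_k$ is singular. Hence
$$T_2(\theta)=\sum_k\sum_{X_i\in C_k}\psi_i(\theta)(h_0-t_k)(X_i)+\Psi\Big(\theta;\sum_k\lambda_k\chi_k(t_k-h_0)\Big).$$
Both terms are $O(b^s)$ on the event (6), since $\sum_i\|\psi_i(\theta)\|\le C$ and $\sum_k\chi_k\le C$. The second claim follows from the same identity, with the Hölder continuous function $\gamma$ in place of $h_0$ and $\gamma(x^k)$ in place of $t_k$.

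*Kernel.* Fix $x$ in the support of $w$. For bounded $u$, the value $(h_0p)(x+bu)$ differs from the product of the Taylor polynomials of $h_0$ and $p$ at $x$ by $O(b^s+b^{s-1}(|h_0(x)|+b))$. The kernel removes the nonconstant terms of degree less than $s$ in this product. The terms of higher degree are $O(b^s)$. So
$$\mathbb E\hat H(x)=p(x)h_0(x)+O(b^s+b^{s-1}|h_0(x)|).$$
By (4), $\mathbb ET_2(\theta)=O(b^s+b^{s-1}\|\theta-\theta_0\|)$.

The variables $\psi_i(\theta)h_0(X_i)$ are i.i.d. and bounded by $Cr^2(b+\|\theta-\theta_0\|)$. Each is nonzero with probability at most $Cb^J$. Bernstein's inequality on an $n^{-2}$-net, together with (5) and (6), gives uniformly in $\theta$
$$T_2(\theta)-\mathbb ET_2(\theta)=O_p\big(r(b+\|\theta-\theta_0\|)\log n\big)+o_p(r).$$
This proves the first claim. The sum in the second claim has mean $G+o(1)$ and variance $O(r^2)$. ∎

### A.4 Proof of Lemma 3

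*Step 1: the weight has enough mass.* For orthogonal unit vectors $\theta,e$, let
$$F_\rho(\theta,e):=\{x\in\mathcal M_\theta:\max_j\|x_j-e/2\|\le\rho\}.$$
We claim that w.o.p.
$$\inf_{\theta\perp e}\int_{F_{1/16}(\theta,e)}\omega\ge c.\tag{7}$$
This is immediate for $\omega=p$. For the series case, work in the Poisson model, where the $\lambda_k\in[0,1]$ are independent.

Choose $\dim B$ interior points of $\mathbb I$ at which the values of $B$ are linearly independent. They have small disjoint neighborhoods such that any choice of one point from each gives $\sum BB'\succeq cI$. Let $N_1,N_2,\dots$ count the observations in the images of these neighborhoods in $C_k$. Then
$$\Gamma_k\succeq c\,\frac{\min_\iota N_\iota}{nb^D}\,I.$$
The counts are independent Poisson variables with means at least $cnb^D$, which is bounded away from zero. By the Paley–Zygmund inequality, they all exceed half their means with probability at least $c$. Hence $\mathbb E\lambda_k\ge c$.

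Take an $\epsilon b$-net of the pairs $(\theta,e)$, with $\epsilon$ a small constant. For a net point $(\bar\theta,\bar e)$, let $\mathcal K$ index the cells that meet $F_{1/32}(\bar\theta,\bar e)$. Then $|\mathcal K|\ge cb^{-m}$. By Hoeffding's inequality, $\sum_{k\in\mathcal K}\lambda_k\ge cb^{-m}$ at all net points, w.o.p. If $(\theta,e)$ is within $\epsilon b$ of $(\bar\theta,\bar e)$ and $k\in\mathcal K$, then $\chi_k=1$ on an $m$-dimensional ball of radius $b/4$ inside $F_{1/16}(\theta,e)$. This proves (7).

*Step 2: global bound.* Let $\theta'\theta_0\ge0$ and $\theta\ne\theta_0$. Write $\theta_0=(\theta'\theta_0)\theta+\delta e$, where $e\perp\theta$ is a unit vector and $\delta\ge\|\theta-\theta_0\|/\sqrt2$. Choose $l$ with $\|o_l-e/2\|\le1/16$. Then $w_l=1$ on $F_{1/16}(\theta,e)$.

At every point of $\mathcal M_\theta$ in the support of $w_l$, we have $x_j'\theta_0=\delta x_j'e\ge\delta/4$ for all $j$. Thus $h_0\ge\delta/(4M)$ there. By (7), the $l$th entry of $T_3(\theta)$ is at least $c\delta$.

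*Step 3: local expansion.* For $x\in\mathcal M_\theta$ in the support of $w$, we have $x_j'\theta_0=-x_j'(\theta-\theta_0)$. Therefore
$$h_0(x)=h_0(x)-h_0(x-\theta_0\theta_0'x)=-\gamma(x)'(\theta-\theta_0)+o(\|\theta-\theta_0\|).$$
The weight $\omega$ is bounded, and it is either Hölder continuous or $C/b$-Lipschitz. Since $r=o(b)$, rotating $\mathcal M_\theta$ to $\mathcal M_0$ gives $\int_{\mathcal M_\theta}\omega w\gamma'=G+o(1)$ for $\|\theta-\theta_0\|\le Rr$. This proves the expansion.

The matrix $G$ is bounded, and $G\theta_0=0$ because $\gamma\perp\theta_0$ on $\mathcal M_0$. Finally, for a unit vector $e\perp\theta_0$, Step 2 and the expansion at $\theta(re)$ give $\|Ge\|\ge c$. ∎

### A.5 Proof of Theorem 2

(a) Lemmas 1 and 2 give, uniformly in $\theta$,
$$\hat\Psi(\theta)=T_3(\theta)+T_1(\theta_0)+O_p(b^s)+o_p(r+\|\theta-\theta_0\|).\tag{8}$$
Choose $\check\theta\in\{\hat\theta,-\hat\theta\}$ with $\check\theta'\theta_0\ge0$. Then $\|\hat\Psi(\check\theta)\|\le\|\hat\Psi(\theta_0)\|=O_p(r)$. By (8) and Lemma 3, $\|\check\theta-\theta_0\|=O_p(r)$.

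The function $S_n$ is $C$-Lipschitz, $\operatorname{Var}S_n(\theta_0)\le C/n$, and
$$\mathbb ES_n(\theta_0)\ge\mathbb E[u_{\theta_0}^2+v_{\theta_0}^2]/M\ge c.$$
So $S_n(\check\theta)>0$, and hence $\hat\theta=\check\theta$, with probability approaching one. For $b\asymp n^{-1/(2s+J)}$, the condition $\liminf nb^D>0$ is equivalent to $2s\ge m$. The other bandwidth conditions hold because $s>1$.

(b) *Linear representation.* Now $b^s=o(r)$. By (8) and Lemma 3, uniformly on $O(r)$-neighborhoods of $\theta_0$,
$$\hat\Psi(\theta)=T_1(\theta_0)-G(\theta-\theta_0)+o_p(r).\tag{9}$$
By homogeneity and $G\theta_0=0$, this also holds off the sphere. Let $\beta^*:=G^-T_1(\theta_0)$. The residual $T_1(\theta_0)-G\beta^*$ is orthogonal to the range of $G$. Hence $\|\hat\Psi(\hat\theta)\|^2\le\|\hat\Psi(\theta(\beta^*))\|^2$ implies $G(\hat\theta-\theta_0-\beta^*)=o_p(r)$. Since $\theta_0'(\hat\theta-\theta_0)=O_p(r^2)$,
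$$\hat\theta-\theta_0=\sum_iG^-\psi_i(\theta_0)\varepsilon_i+o_p(r).$$

*Normality.* Let $\Sigma$ be the variance of this sum given the covariates. For a unit vector $e\perp\theta_0$, put $\pi_i:=e'G^-\psi_i(\theta_0)$. At most $Cr^{-2}$ of the $\pi_i$ are nonzero, and $|\pi_i|\le Cr^2$. Lemma 2 gives, uniformly in $e$,
$$\sum_i\pi_i\,\gamma(X_i)'e=e'G^-Ge+o_p(1)=1+o_p(1).$$
By the Cauchy–Schwarz inequality, $\sum_i\pi_i^2\ge cr^2$. Thus $cr^2\le e'\Sigma e\le Cr^2$ with probability approaching one. The summands are $O(r^2)=o(r)$, so the Lindeberg theorem applies conditionally on the covariates.

*Variance estimation.* By (4)–(6) and Lemma 1, $\nabla^2\hat\Psi=O_p(1/b)$ uniformly on $\|\theta-\theta_0\|\le b$. So the difference quotients of $\hat\Psi$ at $\hat\theta$ with step $r$ form the matrix $-\hat G+O_p(r/b)$. By (9), this matrix also equals $-G+o_p(1)$. Hence $\hat G=G+o_p(1)$. Since $\hat G\hat\theta=0$, both matrices have rank $d-1$ with probability approaching one, and $\hat G^-=G^-+o_p(1)$.

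By (5) and (6), replacing $\hat\theta$ with $\theta_0$ in the middle factor of $\hat\Sigma$ costs $O_p(r^3/b)=o_p(r^2)$. The resulting sum has conditional variance $O(r^6)$. By (4), $\mathbb E[Y_i^2\mid X_i]=\sigma_0^2(X_i)+O(b^2)$ whenever $\psi_i(\theta_0)\ne0$. Therefore $\hat\Sigma=\Sigma+o_p(r^2)$. ∎

### A.6 Proof of Theorems 3 and 1

Take $Y_i\in\{-1,1\}$. Two laws on $\{-1,1\}$ with means $h,\tilde h\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $2(h-\tilde h)^2$.

We use Le Cam's method. Suppose two mixtures of sample distributions have parameter values $\theta^0$ and $\theta^1$ and divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator then errs by at least $\|\theta^1-\theta^0\|/2$, with probability at least $1/4$, under one of the distributions involved.

Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors of $\mathbb R^d$, and put
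$$t:=x'\mathbf e_1\in\mathbb R^J,\qquad\tau:=\frac1{4J}\sum_jt_j,\qquad\zeta:=\frac1{4J}\sum_jx_j'\mathbf e_2 .$$
Let $\phi:\mathbb R^J\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]^J$, and supported in $[-1,1]^J$. For small $b$ and $\delta:=b^s$, define
$$\theta^0:=\mathbf e_1,\qquad\theta^1:=\frac{\mathbf e_1+\delta\mathbf e_2}{\sqrt{1+\delta^2}},\qquad h_1:=\tau+\delta\zeta\,\phi(t/b).$$
Then $\|h_1\|_s\le C$ and $\|\theta^1-\theta^0\|\asymp\delta$.

We check Assumption 1(d) for $(h_1,\theta^1)$. Suppose $y_j:=t_j+\delta x_j'\mathbf e_2>0$ for all $j$. We have
$$h_1=\frac1{4J}\sum_jy_j-\delta\zeta\,(1-\phi(t/b)).$$
If the last term is nonzero, some $|t_j|$ exceeds $b/2$. Since $\delta=o(b)$, this gives $\sum_jy_j\ge b/2-\delta\ge2J\delta$. As $|\zeta|\le\frac14$, we get $h_1\ge\sum_jy_j/(8J)$ in either case. The negative case is symmetric.

*Part (a).* Let $p$ be uniform, and compare $(\tau,\theta^0)$ with $(h_1,\theta^1)$. The divergence is at most $Cn\delta^2b^J=Cnb^{2s+J}$. Take $b$ to be a small multiple of $n^{-1/(2s+J)}$.

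*Part (b): construction.* For a small $\iota>0$, set
$$\eta:=n^{-\iota},\qquad b:=(n\sqrt\eta)^{-1/(2s+J)},\qquad\rho:=b\,\eta^{-1/(s-1)},\qquad\epsilon:=\rho^{s-1}=\frac{\delta}{\eta b}.$$
Let $z$ collect the $m$ coordinates of $x$ other than $t$. Partition their range into cubes $I_k$ of side $\bar\rho\asymp\rho/\eta$. For small $\iota$, we have $b\ll\rho\ll\bar\rho\to0$. Put $A_k:=\{\|t\|_\infty\le2\rho,\ z\in I_k\}$.

Let $\phi_k(x):=\phi(t/\rho)\phi_k^*(z)$. Here $\phi_k^*$ is smooth, takes values in $[0,1]$, and is supported inside $I_k$. It equals one at points of $I_k$ at distance at least $\rho$ from the boundary, and its derivatives of order $\nu$ are $O(\rho^{-\nu})$. With $A_k^\circ:=\{\phi_k=1,\ |\tau|\ge\eta b\}$, define
$$\pi_k:=\frac{\delta\zeta\,\phi(t/b)}{\epsilon\tau}\,\mathbb 1_{A_k^\circ}-\bar\pi_k\,\mathbb 1\{x\in A_k,\ \|t\|_\infty>\rho\},$$
where the constant $\bar\pi_k$ makes $\int\pi_k\,dx=0$. The first term is at most $1/4$ in absolute value. The two sets are disjoint and the second has at least the volume of the first, so $|\pi_k|\le1/4$.

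For independent uniform signs $\xi_k$, let
$$p_\xi:=2^{-D}\Big(1+\sum_k\xi_k\pi_k\Big),\qquad h_\xi:=\tau\Big(1+\epsilon\sum_k\xi_k\phi_k\Big).$$
The derivatives of $h_\xi-\tau$ of order $\nu$ are $O(\epsilon\rho^{1-\nu})=O(\rho^{s-\nu})$, so $\|h_\xi\|_s\le C$. Thus $(p_\xi,h_\xi,\theta^0)$ and $(p_\xi,h_1,\theta^1)$ both define distributions in $\mathcal P$.

*Part (b): divergence.* The two mixtures over $\xi$ have the same covariate distribution, so we compare the outcomes given the covariates. Given the covariates, the $\xi_k$ remain independent. The divergence is therefore a sum over the sets $A_k$, and observations outside these sets contribute nothing.

If $A_k$ contains exactly one observation $x$, the conditional mean of $\xi_k$ is $\pi_k(x)$. Under the first mixture, the outcome then has conditional mean
$$\tau(1+\epsilon\phi_k\pi_k)=\tau+\delta\zeta\,\phi(t/b)\,\mathbb 1_{A_k^\circ}.$$
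This differs from $h_1$ by at most $\delta$, and only on $\{\|t\|_\infty\le b\}\setminus\bigcup_kA_k^\circ$. That set has volume at most $C\eta b^J$.

If $A_k$ contains several observations, convexity of the divergence bounds the contribution of each by $C(\delta+\epsilon\rho)^2\le C\rho^{2s}$. The expected number of such observations is at most $Cn\rho^J\cdot n\rho^J\bar\rho^{\,m}$.

The total divergence is thus at most
$$Cn\delta^2\eta b^J+Cn^2\rho^{2s+2J}\bar\rho^{\,m}.$$
The first term equals $C\sqrt\eta$. As $\iota\to0$, the exponent of $n$ in the second term tends to $(2s-m)/(2s+J)<0$. For a small fixed $\iota$, both terms tend to zero, while $\delta=n^{-(1-\iota/2)s/(2s+J)}$. This proves Theorem 3.

*Theorem 1.* For $J=1$, each distribution above arises from model (1), with a logistic error of conditional scale $x'\theta_0/(2\operatorname{artanh}h_0(x))$. So Theorem 1 follows from Theorems 2 and 3. ∎

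### A.7 Proof of Lemma 4 and Proposition 1

By continuity, Assumption 3 extends to points whose indexes have the same weak sign. In particular, $a_j\ge1/M$ on $\mathcal M_0\cap\mathcal X$.

(a) Suppose $h(x)>0$ and $u_\theta(x)>0$. Then $h_0(x)\ge-\epsilon$, and $x_j'\theta_0\le C\delta$ for all $j$. Subtract $[x_j'\theta_0]_+\theta_0$ from each $x_j$ and shrink. This gives $y\in\mathcal X$ within $C\delta$ of $x$, with all indexes nonpositive. Hence
$$-\epsilon-C\delta\le h_0(y)\le-\|y'\theta_0\|/M,$$
so $\|x'\theta_0\|\le C(\epsilon+\delta)$. The other sign is symmetric. The claim now follows from $\ell_{\theta,h}\le|h|$ and (4).

(b) Let
$$A_\theta:=\{x\in\mathcal X:\ x_j'\theta_0\ge\delta/10,\ x_j'\theta\le-\delta/10\ \text{ for all }j\}.$$
The bound on $\ell_{\theta,h}$ follows from Assumption 1(d). The wedge $\{y\in\mathbb R^d:y'\theta_0>0>y'\theta\}$ has opening angle in $[\delta,\pi]$. Consider the points of the unit ball that lie in its middle third, at distance at least $1/2$ from its edge. They satisfy both defining inequalities and have volume at least $c\delta$. Take the $J$-fold product.

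Proposition 1 is the case $h=h_0$, because $Q(\theta_0)-Q(\theta)=P\ell_{\theta,h_0}$. ∎

### A.8 Proof of Lemma 5

From here on, constants may depend on the distribution and on $R$, and $\tilde O$ hides powers of $\log n$. The bandwidth condition says that $\sigma b^{-m/2-1}$ tends to zero at a polynomial rate. Hence
$$\tilde O(\sigma^{J+1}/b)=o(\sigma^{J-1}r).\tag{10}$$

*First-stage bounds, for any $J$.* Bernstein's inequality gives $\max_k\|\Gamma_k-p(x^k)I\|=o(1)$ w.o.p. On this event, the coefficient vector of $\hat h_k$ equals that of the Taylor polynomial of $h_0$, plus $\sigma Z_k+O(b^s)$, where
$$Z_k:=\sigma\,\Gamma_k^{-1}\sum_{X_i\in C_k}B_k(X_i)\varepsilon_i.$$
Given the covariates, the $Z_k$ are independent and uniformly sub-Gaussian.

Call a cell *good* if $\Gamma_k\succeq I/(2M)$ and, on that cell,
$$|\hat h-h_0|\le\bar\sigma,\qquad\|\nabla(\hat h-h_0)\|\le\bar\sigma/b.$$
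All cells are good w.o.p., in both sampling models.

Write $x=z+\theta_0t'$ with $z\in\mathcal M_0$ and $t=x'\theta_0$. Let $\delta:=\|\theta-\theta_0\|\le2R\bar\sigma$. When all cells are good, Lemma 4(a) shows that $\ell_{\theta,\hat h}$ vanishes outside the tube $\mathcal T:=\{x\in\mathcal X:\|t\|\le C\bar\sigma\}$. In a good cell, $\partial\hat h/\partial t_1\ge c$ on $\mathcal T$. Also, $-u_\theta$ and $v_\theta$ are nondecreasing in $t_1$. Therefore
$$\hat h-u_\theta\ \text{ and }\ \hat h+v_\theta\ \text{ increase in }t_1\text{ at rate at least }c\text{ on each good }C_k\cap\mathcal T.\tag{11}$$

*Reduction.* Now let $J\le2$ and $f_h:=g_{\theta,h}-g_{\theta_0,h}$. This function is bounded by $C\delta$ and is Lipschitz in both $\theta$ and $h(x)$. Errors of order $n^{-2}$ are negligible, because $\sigma^{J-1}r^2\ge n^{-3/2}$. It suffices to obtain a uniform bound that holds w.o.p. for each $\theta$ in an $n^{-2}$-net. We may therefore work in the Poisson model.

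When all cells are good, the quantity to be bounded is $\sum_k\Delta_k$, where
$$\Delta_k:=\frac1n\sum_{X_i\in C_k\cap\mathcal T}f_{\hat h}(X_i)-\int_{C_k\cap\mathcal T}f_{\hat h}\,dP.$$
These variables are independent, and only $O(b^{-m})$ cells meet $\mathcal T$.

*Fluctuation.* We have $P(C_k\cap\mathcal T)\le\pi_n:=C\bar\sigma^Jb^m$. Since $J\le2$,
$$n\sigma^Jb^m\ge n\sigma^2b^m=b^{-J}.$$
Apply Bernstein's inequality for Poisson sums to an $n^{-3}$-net of the polynomials $B_k'\alpha$ that are bounded by $2$ on $C_k$. The net has polynomial size, so $|\Delta_k|\le C\delta\sqrt{\pi_n/n}\log n+Cn^{-3}$ w.o.p.

Since $\mathbb E\Delta_k^2\le C$, truncation at this level changes the means by $O(n^{-A})$ for every $A$. Hoeffding's inequality then gives, w.o.p.,
$$\Big|\sum_k(\Delta_k-\mathbb E\Delta_k)\Big|=\tilde O\big(\delta\sqrt{\sigma^J/n}\big)+O(n^{-2})=\tilde O\big(b^{J/2}\sigma^{J-1}r\,\delta\big)+O(n^{-2}).$$

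*Mean.* For a Poisson process $\Pi$ with intensity $nP$ and an integrable $F$, the Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that
$$\mathbb E\sum_{o\in\Pi}F(o,\Pi)=n\,\mathbb E\int F(o,\Pi\cup\{o\})\,dP(o).$$
Let $\hat h^{x,y}$ be the fit after adding the observation $(x,y)$. Then
$$\sum_k\mathbb E\Delta_k=\mathbb E\int_{x\in\mathcal T}\big[f_{\hat h^{x,y}}(x)-f_{\hat h}(x)\big]\,dP(x,y).$$
In a good cell the added point has leverage $O(\sigma^2)$, so $|\hat h^{x,y}(x)-\hat h(x)|\le C\sigma^2$. The integrand is thus at most $C\min(\sigma^2,\delta)$ in absolute value.

As a function of $h(x)$, the value $f_h(x)$ varies only between $u_{\theta_0}$ and $u_\theta$, and between $-v_{\theta_0}$ and $-v_\theta$. So the integrand vanishes unless $|\hat h-u_{\theta_0}|$ or $|\hat h+v_{\theta_0}|$ is at most $C(\delta+\sigma^2)$.

A line in the direction $t_1$ meets $\mathcal T$ in a segment of length $o(b)$, and hence in boundedly many cells. By (11), the integrand is supported on a set of volume at most $C(\delta+\sigma^2)\bar\sigma^{J-1}$. Therefore
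$$\sum_k\mathbb E\Delta_k=\tilde O(\sigma^{J+1}\delta)+O(n^{-2}),$$
which is negligible by (10). ∎

### A.9 Proof of Lemma 6

Suppose all cells are good, and let $\theta=\theta(\beta)$. By (11), the map $\theta\mapsto g_{\theta,\hat h}(x)$ is differentiable at $\theta$ for almost every $x$. Let $j^*$ minimize $|x_j'\theta|$. Dominated convergence gives
$$\nabla_\theta\int_{\mathcal X} g_{\theta,\hat h}\,q\,dx=\int_{\mathcal T}x_{j^*}\big[\mathbb 1\{0<u_\theta<\hat h\}-\mathbb 1\{0<v_\theta<-\hat h\}\big]\,q\,dx.\tag{12}$$
We integrate first over the fibers $\{z+\theta_0t':\|t\|\le C_1\bar\sigma\}$, $z\in\mathcal M_0$, where $C_1$ is a large constant.

*Fibers that meet a cell boundary.* Each coordinate of $x$ is either a nonzero linear function on $\mathcal M_0$ or vanishes there. In the second case, its grid hyperplanes are at distance at least $b/2$ from $\mathcal M_0$, because $2/b$ is odd. There are $O(1/b)$ grid hyperplanes. So the points $z$ whose fibers meet a cell boundary have measure $O(\bar\sigma/b)$. They contribute $\tilde O(\sigma^{J+1}/b)$ both to (12) and to $\nabla\Lambda(\beta)$.

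*Fibers inside one cell.* Change variables from $t$ to $y:=-x'\theta$, with Jacobian $1+O(\bar\sigma^2)$. Write $a:=(a_j(z))_{j\le J}$. Then
$$\hat h(x)=\eta-a'y+\tilde O(\sigma^2/b),\qquad\eta:=\hat h(z)-\gamma(z)'\beta=O(\bar\sigma).$$
The set on which $0<u_\theta<\hat h$ and $j^*=j$ therefore lies between the two sets $S_j(\eta\pm\tilde O(\sigma^2/b))$, where
$$S_j(\eta):=\{y\in(0,\infty)^J:\ y_j=\min_ky_k,\ \ a'y+y_j<\eta\}.$$
Both sets fit inside the fiber when $C_1$ is large, because $a_k\ge1/M$. By homogeneity,
$$\operatorname{vol}S_j(\eta)=\frac{[\eta]_+^J}{J!}\int_{y_j=\min_ky_k>0}e^{-a'y-y_j}\,dy=\frac{[\eta]_+^J\,a_j}{J!\,(1+\sum_ka_k)\prod_ka_k}.$$
The second indicator in (12) gives the same expression with $-\eta$ in place of $\eta$. Also $x_jq(x)=z_jq(z)+O(\bar\sigma)$. The integral over the fiber is thus
$$\kappa(z)\,\gamma(z)\,\eta^{\langle J\rangle}+\tilde O(\sigma^{J+1}/b).$$

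It follows that (12) equals $-\nabla\Lambda(\beta)+\tilde O(\sigma^{J+1}/b)$, where $\nabla\Lambda(\beta)\perp\theta_0$. Integrate along the path $\theta(\lambda\beta)$, $0\le\lambda\le1$, and apply (10). ∎

### A.10 Proof of Lemma 7

Unless indicated otherwise, integrals are over $\mathcal M_0\cap\mathcal X$. On this set, $\xi:=\hat h/\sigma$ is bounded by $\log n$ w.o.p. Since $r/\sigma=b^{m/2}$, a Taylor expansion shows that the left side in the lemma equals $-\alpha'U_n+\frac12\alpha'H_n\alpha+\tilde O(b^{m/2})$, where
$$U_n:=b^{-m/2}\int\kappa\gamma\,\xi^{\langle J\rangle},\qquad H_n:=J\int\kappa\gamma\gamma'\,|\xi|^{J-1}.$$

*Bias.* Condition on covariates with $\max_k\|\Gamma_k-p(x^k)I\|=o(1)$. On $C_k\cap\mathcal M_0$, we have $\xi=B_k'Z_k+O(b^s/\sigma)$. Dropping the remainder changes $U_n$ by $O_p(b^s/r)$ and $H_n$ by $o_p(1)$. The first change is $O_p(1)$ in general and $o_p(1)$ under undersmoothing. So we may take $\xi=B_k'Z_k$.

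The $Z_k$ are independent, centered and uniformly sub-Gaussian. Each is a sum of independent terms of size $O(\sigma)$, with covariance $\varsigma^2(x^k)I+o(1)$. Since $\|B_k\|\ge1$, the variance of $\xi(z)$ is bounded away from zero. The Berry–Esseen theorem gives
$$|P(\xi(z)>y)-P(\xi(z)<-y)|\le C\sigma\qquad\text{for all }y>0.$$
Integrate against $Jy^{J-1}$ up to $\log n$, and use the sub-Gaussian tail beyond that point. This yields $\mathbb E\xi(z)^{\langle J\rangle}=\tilde O(\sigma)$. Hence $\mathbb EU_n=\tilde O(\sigma b^{-m/2})=o(1)$.

*Second moments.* The Lindeberg theorem and uniform integrability allow us to replace $Z_k$ by $\varsigma(x^k)Z$ in $\mathbb E|\xi(z)|^{J-1}$ and $\mathbb E[\xi(z)^{\langle J\rangle}\xi(\tilde z)^{\langle J\rangle}]$. The error is $o(1)$, uniformly over $k$ and $z,\tilde z\in C_k\cap\mathcal M_0$. Since the centers $x^k$ lie in $b\mathbb Z^D$,
$$\mathbb EH_n=J\int\kappa\,\varsigma^{J-1}\gamma\gamma'\,\Phi_1(z/b)+o(1),\qquad\operatorname{Var}U_n=\int\kappa^2\varsigma^{2J}\gamma\gamma'\,\Phi_2(z/b)+o(1).$$

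For integrable $f$ and a character $\Phi$ of the torus, the Riemann–Lebesgue lemma gives $\int f(z)\Phi(z/b)\to\bar\Phi\int f$. The limit extends to bounded $\Phi$ that are continuous almost everywhere for the Haar measure. Both $\Phi_1$ and $\Phi_2$ are continuous in the interior of $\mathbb I$. The faces of $\mathbb I$ are Haar-null, because under this measure each coordinate is either identically zero or uniform. Thus $\mathbb EH_n\to J\bar\Phi_1V$ and $\operatorname{Var}U_n\to\bar\Phi_2\Omega$.

Independence across cells gives $\operatorname{Var}H_n=O(b^m)$. Moreover, $U_n$ is a sum of $O(b^{-m})$ independent terms with fourth moments $O(b^{2m})$. Lyapunov's theorem gives the normal limit. The limits do not depend on the covariates, so they also hold unconditionally.

*Nondegeneracy.* Since $\|B\|\ge1$, we have $\Phi_1\ge c$. Let $F_k:=(C_k\cap\mathcal M_0-x^k)/b$. The variable $\int_{F_k}(B'Z)^{\langle J\rangle}$ has variance $\int_{F_k}\Phi_2$. By Gaussian integration by parts, its covariance with the first entry of $Z$ is $J\int_{F_k}\Phi_1$. Hence $\int_{F_k}\Phi_2\ge c\,\mathcal H^m(F_k)^2$.

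There are $O(b^{-m})$ nonempty sets $F_k$, and their total measure is at least $cb^{-m}$. By the Cauchy–Schwarz inequality,
$$\int\Phi_2(z/b)=b^m\sum_k\int_{F_k}\Phi_2\ge c,$$
so $\bar\Phi_2>0$.

Finally, $\gamma\perp\theta_0$ on $\mathcal M_0$. For a unit vector $e\perp\theta_0$, we have $\gamma'e>0$ near the point $(e,\dots,e)/2$ of $\mathcal M_0$. This identifies the null spaces of $V$ and $\Omega$. ∎

### A.11 Proof of Theorem 4

*Localization.* Suppose all cells are good, and take a $\bar\sigma$-net of the sphere. Let $\delta:=\|\theta-\theta_0\|\ge R\bar\sigma$, and let $\bar\theta$ be the net point nearest to $\theta$. For large $R$, Lemma 4(b) and Lipschitz continuity in $\theta$ give $\ell_{\theta,\hat h}\ge c\delta$ on $A_{\bar\theta}$.

We also have
$$\mu(A_{\bar\theta})\ge c\delta^J,\qquad\mu\{\|x'\theta_0\|\le C\bar\sigma\}\le C\bar\sigma^J.$$
In case (ii) these are volume bounds. In case (i) they hold w.o.p. at all net points by Bernstein's inequality, since $n\sigma^J\ge b^{-D}$. Together with Lemma 4(a), they give
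$$\int\ell_{\theta,\hat h}\,d\mu\ge c\delta^{J+1},\qquad\int\ell_{\theta_0,\hat h}\,d\mu\le C\bar\sigma^{J+1}.$$
These constants do not depend on $R$. For large $R$, it follows that $\tilde\theta=\theta(r\tilde\alpha)$ with $\|\tilde\alpha\|\le R\bar\sigma/r$, w.o.p.

*Limit.* Let $L_n(\alpha)$ be the left side in Lemma 7. It is convex, and $L_n(0)=0$. By Lemmas 5 and 6, $\tilde\alpha$ minimizes a function that equals $L_n(\alpha)+o_p(1+\|\alpha\|)$ uniformly on $\|\alpha\|\le R\bar\sigma/r$.

By Lemma 7, for a large constant $R_1$, we have $L_n\ge R_1$ on $\|\alpha\|=R_1$ with probability arbitrarily close to one. Convexity then gives $L_n(\alpha)\ge\|\alpha\|$ for all $\|\alpha\|\ge R_1$. Hence $\tilde\alpha=O_p(1)$, which proves the rate.

The quadratic expansion in Lemma 7 now yields
$$\tilde\alpha=(J\bar\Phi_1)^{-1}V^-U_n+o_p(1).$$
Since $\tilde\theta-\theta_0=r\tilde\alpha+O_p(r^2)$, the limit law and the rank of its variance follow from Lemma 7. ∎
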